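\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}
\newtheorem{assm}{Assumption}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\bw}{\bar\omega}
\newcommand{\step}[1]{\par\smallskip\noindent\emph{Step #1:} }

\begin{document}

\title{Transient Performance and Gain--Independent Margins for Output--Feedback Adaptive Control of Minimum Phase Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An update law with memory is given for output--feedback adaptive systems with closed--loop reference models. The plant is single input single output and minimum phase, with known relative degree, order bound and sign of the high frequency gain. In the absence of disturbances the system is globally stable with no positive real condition. As the adaptation gain grows, the error with respect to the open--loop reference model, less its free response, tends to zero in $\mathcal L_2$ and $\mathcal L_\infty$ while the control stays uniformly bounded. If parameter bounds are known and projection is used, this performance is retained from rest, and one noise gain bound, one delay margin and one margin for unmodeled dynamics hold for all adaptation gains $\gamma\geq1$.
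\end{abstract}

\section{Introduction}

A \emph{Closed--loop Reference Model} (CRM) is a reference model that is corrected by the tracking error through a Luenberger gain. With zero gain it is the classical \emph{Open--loop Reference Model} (ORM) \cite{annbook,ioabook}. Gibson, Annaswamy and Lavretsky \cite[Theorem 6]{gal} proved that a CRM, together with an augmented error, gives global stability and asymptotic tracking for minimum phase plants of any known relative degree, provided that an error transfer function is \emph{Strictly Positive Real} (SPR). Their transient bound for the tracking error of that scheme is derived for a known high frequency gain and relative degree two, and it contains the $\mathcal L_\infty$ norm of the regressor, which is not estimated. It also measures the distance to the CRM, which can itself move away from the desired response \cite{gib13}.

Several other designs make the error with respect to the ORM arbitrarily small, by backstepping \cite{kkk}, added compensation \cite{sun,datta}, linear periodic control \cite{miller} or relay control \cite{hsu}. The difficulty is what this costs. In \cite{datta} the attainable improvement is limited by the size of the unmodeled dynamics. Rodrigues and Oliveira \cite{rod} recently obtained a residual error of order $\gamma^{-1/2}$ for any relative degree, where $\gamma$ is the adaptation gain, and they report a control peak that grows quickly with $\gamma$. In $\mathcal L_1$ adaptive control the delay margin survives as $\gamma\to\infty$ \cite{cao}, but the plant then follows a filtered reference system, and the filter sets a compromise between performance and robustness. Projection is known to give positive margins for a fixed design \cite{naik,hussain}, and in discrete time it gives exponential convolution bounds \cite{shahab}.

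This paper keeps the CRM and the control law $u=\theta^T\omega$ of \cite{gal}, with a modified regressor, and replaces the update law. Three improvements follow, for every relative degree $n^*$ and unknown high frequency gain.
\begin{enumerate}
\item Under the plant assumptions of \cite{gal}, global stability and tracking hold for every stable CRM. The ORM error differs from its free response by $O(\gamma^{-1/(4n^*+4)})$ in $\mathcal L_2$ and $\mathcal L_\infty$, and the control is bounded uniformly in $\gamma\geq1$ (Theorems \ref{t:stab} and \ref{t:perf}). No excitation is needed.
\item With known parameter bounds and projection, the same performance holds from rest, and from a known ball of initial states. In addition, the bounds on overshoot, decay rate and noise gain, and the margins for delay and unmodeled dynamics, do not depend on $\gamma\geq1$ (Theorem \ref{t:rob}).
\item In the projected case, for a Lipschitz command starting at zero, the control stays within $O((\nu+\gamma^{-1/4})^{2/(2n^*+3)})$ of the known--parameter control at all times. Here $\nu$ is the size of the noise, disturbance, delay and initial data, assumed small (Theorem \ref{t:robperf}).
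\end{enumerate}
The second item is the main result. We know of no earlier output--feedback design that is proved to combine arbitrarily small ORM transients with a fixed noise gain and fixed margins. Theorem \ref{t:low} shows that no linear controller can do so in $\mathcal L_\infty$, that some prior bound on the plant is necessary, and that the exponent of $\nu$ in the third item is optimal. Our rate in $\gamma$ is slower than that of \cite{rod}. The benefit is that $\gamma$ can be raised without weakening the other guarantees.

The parts of the update law are classical. They are the input error parameterization \cite{sastry}, Kreisselmeier's integral cost with estimation of initial conditions \cite{kreis}, Lipschitz projection \cite{pomet} and a Bregman Lyapunov function \cite{boffi}. The contribution in the analysis is to avoid all use of $\dot\theta$ in the uniform bounds, since the usual swapping argument brings in $\gamma$ through that signal. Lemma \ref{l:key} is a form of Morse's principle that certainty equivalence gives detectability \cite{morse}, valid here for arbitrarily fast parameter variation. Appendix \ref{app2} bounds the increments of $\theta$ independently of $\gamma$, in the manner of time translation estimates for parabolic equations \cite{alt}.

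Notation is fixed in Section II and the problem is stated in Section III. Section IV gives the controller and treats the ideal case. Section V treats noise, delay and unmodeled dynamics. Section VI proves the lower bounds, and Section VII concludes.

\section{Notation}

The Euclidean norm is $\abs{\cdot}$, and $\norm{\cdot}_p$ is the $\mathcal L_p$ norm on $[0,\infty)$. Signals vanish for $t<0$, convolution is written $*$, and $D=d/dt$. The response of $F(s)$ to $f$ from zero initial state is $F(s)f$.

\begin{defn}
For a design constant $\beta\in(0,1]$, let $\norm{f}_t^2\triangleq\int_0^te^{-\beta(t-\tau)}\abs{f(\tau)}^2d\tau$.
\end{defn}

If $F$ is analytic and bounded by $\bar F$ on $\operatorname{Re}s>-a/2$, Parseval's identity and causality give
\begin{equation}\label{parseval}
\int_0^te^{a\tau}\abs{Ff}^2d\tau\leq\bar F^2\int_0^te^{a\tau}\abs{f}^2d\tau .
\end{equation}
If $F$ is rational and strictly proper with poles in $\operatorname{Re}s<-a/2$, then by Cauchy--Schwarz $e^{at}\abs{(Ff)(t)}^2$ is also bounded by a multiple of the last integral.

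The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the plant matrices and on the design, including $\theta(0)$. Unless stated otherwise they do not depend on time, the external signals, the delay, the plant initial state, or the two design constants $\gamma$ and $\rho$ introduced below.

\section{The Control Problem}

The plant has scalar input and output and is described by
\begin{equation}\label{plant}
\dot x_p=A_px_p+b_p\big(u(t-\tau_d)+d(t)\big),\qquad y=c_p^Tx_p+v(t),
\end{equation}
where $x_p\in\mathbb R^n$ and $(c_p^T,A_p)$ is observable. The disturbance $d$, the noise $v$ and the command $r$ are piecewise continuous. The \emph{ideal case}, which is the setting of \cite{gal}, is $\tau_d=0$ and $d=v=0$, with $x_p(0)$ arbitrary. Write
\[
W(s)\triangleq c_p^T(sI-A_p)^{-1}b_p=k_p\frac{Z(s)}{P(s)},
\]
with $P(s)=\det(sI-A_p)$ and $Z$ monic of degree $n-n^*$.

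\begin{assm}\label{a1} $Z(s)$ is Hurwitz. \end{assm}
\begin{assm}\label{a2} $k_p$ has known sign, taken to be positive. \end{assm}
\begin{assm}\label{a3} $n^*\geq1$ and $n$ are known. \end{assm}

Stable common factors of $Z$ and $P$ are allowed, so $n$ need only bound the minimal order.

The desired response is $y_m^o=W_m(s)r$, where $W_m=1/P_m$ and $P_m$ is monic and Hurwitz of degree $n^*$. Any other stable model $\widetilde W_m$ of relative degree at least $n^*$ is covered by using $P_m\widetilde W_mr$ as the command. With $(A_m,b_m,c_m)$ a minimal realization of $W_m$, the CRM is
\begin{equation}\label{crm}
\dot x_m=A_mx_m+b_mr+\ell(y-y_m),\qquad y_m=c_m^Tx_m,\qquad x_m(0)=0 .
\end{equation}
We require only that $P_\ell(s)\triangleq\det(sI-A_m+\ell c_m^T)$ be Hurwitz, and we set $W_e=1/P_\ell$. The CRM error $e_y=y-y_m$ and the ORM error $e^o=y-y_m^o$ are related by
\begin{equation}\label{eyeo}
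e_y=\frac{P_m}{P_\ell}e^o=\frac{P_m}{P_\ell}y-W_er .
\end{equation}
In the ideal case the \emph{free response} $e_{\rm ic}$ is the solution of $P_m(D)e_{\rm ic}=0$ with $e_{\rm ic}^{(j)}(0)=c_p^TA_p^jx_p(0)$ for $0\leq j<n^*$. It is the error left by model matching state feedback with known parameters, and it vanishes when $x_p(0)=0$.

\section{CRM Arbitrary $n^*$}

Let $(\Lambda,b_\lambda)$ be controllable, with $\lambda(s)=\det(sI-\Lambda)$ Hurwitz of degree $n$. Let $(A_0,b_0)$ be controllable with characteristic polynomial $\lambda P_\ell$. Choose $\beta$ so that all roots of $\lambda P_\ell$ lie in $\operatorname{Re}s<-\beta$, and choose any $\rho>0$. The controller is
\begin{align}
\dot\omega_1&=\Lambda\omega_1+b_\lambda u,\qquad \dot\omega_2=\Lambda\omega_2+b_\lambda y,\qquad \bw\triangleq[\omega_1^T,\ \omega_2^T]^T,\qquad\bw(0)=0,\label{filt}\\
\dot\zeta_0&=A_0\zeta_0,\qquad\zeta_0(0)=\rho b_0,\qquad\omega_0\triangleq P_\ell(A_0)\zeta_0,\\
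u&=\theta^T\omega,\qquad\omega\triangleq[r,\ \bw^T,\ \omega_0^T]^T,\qquad\theta\triangleq[k,\ \bar\theta^T,\ \theta_0^T]^T.\label{u}
\end{align}
The entries of $\theta$ are also written $\theta_i$, $i\geq1$, so that $\theta_1=k$. Note that $\abs{\zeta_0(t)}\leq C\rho e^{-\beta t}$. The CRM error enters through the filtered signals
\[
\zeta\triangleq[W_er+e_y,\ (W_e\bw)^T,\ \zeta_0^T]^T,\qquad z\triangleq W_eu .
\]
For a constant vector $\vartheta$, partitioned like $\theta$, define the cost $J_t(\vartheta)\triangleq\norm{\vartheta^T\zeta-z}_t^2$. Its value at the current estimate is $J(t)\triangleq J_t(\theta(t))$. The normalized gradient $g=\nabla J_t(\theta)/(2N)$ is generated by
\begin{align*}
\dot R&=-\beta R+\zeta\zeta^T,\qquad\dot q=-\beta q+\zeta z,\qquad R(0)=0,\quad q(0)=0,\\
g&\triangleq\frac{R\theta-q}{N},\qquad N(t)\triangleq\rho^2e^{-\beta t/2}+\norm{\omega}_t^2+\norm{y}_t^2 .
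\end{align*}
The update law is
\begin{equation}\label{law}
\dot\theta=-\gamma\,\Gamma\,\Pi\,g,\qquad\Gamma\triangleq\operatorname{diag}(k,1,\dots,1),\qquad k(0)>0 .
\end{equation}
The \emph{unprojected} law has $\Pi=I$ and needs only Assumptions \ref{a1}--\ref{a3}.

We next identify the matching parameters. Divide $\lambda P_m=QP+T$, with $Q$ monic of degree $n^*$ and $\deg T<n$, and put $H=k_pZ/\lambda$ and $k^*=1/k_p$. Since $(\Lambda,b_\lambda)$ is controllable, there are vectors $\bar\theta^*$ and $c_*$ such that, for all $u$ and $y$,
\[
\bar\theta^{*T}\bw=\frac{\lambda-QZ}{\lambda}u-\frac{T}{k_p\lambda}y,\qquad c_*^T\bw=Hu+\frac{\lambda-P}{\lambda}y .
\]
Let $\theta^*\triangleq[k^*,\ \bar\theta^{*T},\ 0]^T$ and $\bar\phi\triangleq\bar\theta-\bar\theta^*$. The \emph{projected} law uses one more assumption, which is understood to hold whenever that law is used.

\begin{assm}\label{a4}
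A box $\Theta_0=\prod_i[\theta_i^-,\theta_i^+]$ with $\theta_1^->0$ and $\theta^*\in\Theta_0$ is known.
\end{assm}

For the projected law take $\theta(0)\in\Theta_0$, $0<\epsilon_0<\theta_1^-/2$ and $\Pi=\operatorname{diag}(\pi_i)$, where
\[
\pi_i=\begin{cases}\operatorname{sat}\big(2-(\theta_i^--\theta_i)/\epsilon_0\big),&g_i>0,\\ \operatorname{sat}\big(2-(\theta_i-\theta_i^+)/\epsilon_0\big),&g_i\leq0,\end{cases}
\]
and $\operatorname{sat}$ clips to $[0,1]$. Then $\Pi g$ is locally Lipschitz, and $\theta$ remains in $\prod_i[\theta_i^--2\epsilon_0,\theta_i^++2\epsilon_0]$. If $\pi_i<1$ then $(\theta_i-\vartheta_i)g_i\leq-\epsilon_0\abs{g_i}$ for every $\vartheta\in\Theta_0$. Therefore
\begin{equation}\label{proj}
(\theta-\vartheta)^T(I-\Pi)g\leq-\epsilon_0\abs{(I-\Pi)g},\qquad\vartheta\in\Theta_0 .
\end{equation}

The analysis uses the unmeasured signals
\begin{equation}\label{delta}
\delta\triangleq\frac P\lambda y-Hu,\qquad\delta_f\triangleq\frac Q{P_\ell}\delta,\qquad w\triangleq\frac{u-\bar\theta^{*T}\bw}{k^*}.
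\end{equation}
Every departure of the data from $y=W(s)u$ is collected in $\delta$. By \eqref{parseval}, $\norm{\delta_f}_t\leq C\norm{\delta}_t$.

\begin{lem}\label{l:match}
There are a Hurwitz matrix $A_*$ and vectors $B_1,B_2$ such that, for any locally square integrable $u,y$ and any constant $\vartheta$,
\begin{align}
\dot{\bw}&=A_*\bw+B_1w+B_2\delta,\qquad y=c_*^T\bw+\delta,\label{state}\\
\vartheta^T\zeta-z&=W_e\big[(\vartheta_1-k^*)w+(\bar\vartheta-\bar\theta^*)^T\bw\big]+\vartheta_1\delta_f+\vartheta_0^T\zeta_0 .\label{reg}
\end{align}
For the plant \eqref{plant},
\begin{equation}\label{dplant}
\delta=\delta_0+\frac P\lambda v+Hd+H(e^{-s\tau_d}-1)u,\qquad\abs{\delta_0(t)}\leq C\abs{x_p(0)}e^{-\beta t}.
\end{equation}
In the ideal case there is $\theta^\dagger=[k^*,\ \bar\theta^{*T},\ \theta_0^{\dagger T}]^T$, with $\theta_0^\dagger$ linear in $x_p(0)/\rho$, such that $z=\theta^{\dagger T}\zeta$.
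\end{lem}
\begin{IEEEproof}
The formula for $y$ restates the definition of $\delta$. Substituting it and $u=\bar\theta^{*T}\bw+k^*w$ into \eqref{filt} gives \eqref{state}, with
\[
\det(sI-A_*)=\det\begin{bmatrix}QZ&T/k_p\\-k_pZ&P\end{bmatrix}=Z\lambda P_m .
\]
Since $w=(k_pQZ/\lambda)u+(T/\lambda)y$, the division identity and \eqref{eyeo} give
\begin{equation}\label{first}
W_er+e_y=\frac{P_m}{P_\ell}y=W_ew+\delta_f .
\end{equation}
Together with $z=W_e[k^*w+\bar\theta^{*T}\bw]$ this proves \eqref{reg}.

Choose $L$ so that $A_L=A_p-Lc_p^T$ has characteristic polynomial $\lambda$. Then
\begin{equation}\label{obs}
\dot x_p=A_Lx_p+b_p\big(u(t-\tau_d)+d\big)+L(y-v).
\end{equation}
The transfer functions from the two inputs of \eqref{obs} to $c_p^Tx_p$ are $H$ and $1-P/\lambda$. This gives \eqref{dplant} with $\delta_0=c_p^Te^{A_Lt}x_p(0)$. In the ideal case the Laplace transform of $\delta_f$ is strictly proper with denominator $\lambda P_\ell$. The entries of $(sI-A_0)^{-1}b_0$ form a basis for such functions, so $k^*\delta_f+\theta_0^{\dagger T}\zeta_0=0$ for a unique $\theta_0^\dagger$. Now apply \eqref{reg}.
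\end{IEEEproof}

\subsection{Stability}

The first lemma says that a controller which fits the past data is stabilizing, however fast its parameters move.

\begin{lem}\label{l:key}
Let $\Theta$ be a compact subset of $\{k>0\}$. Let $\theta(t)$ be any continuous function with values in $\Theta$, let $y$ be locally square integrable, and let $u$ be given by \eqref{filt}--\eqref{u}. Then $\abs{\bw}^2\leq CN$, and there is a locally absolutely continuous $U(t)$ such that
\begin{equation}\label{key}
cN\leq U\leq CN,\qquad\dot U\leq-\alpha U+C(J+\varpi),\qquad\varpi\triangleq r^2+\delta^2+\norm{\delta}_t^2+\rho^2e^{-\beta t}.
\end{equation}
The constants, including $\alpha\in(0,\beta/2]$, depend on $\Theta$ but not on the function $\theta(\cdot)$.
\end{lem}
\begin{IEEEproof}
We use throughout that $\abs u+\abs w\leq C\abs\omega$, that $\abs{\dot{\bw}}\leq C(\abs\omega+\abs y)$, and that $\abs\omega^2+y^2\leq C(\abs{\bw}^2+\varpi)$.

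\step{1} Freeze the estimate at time $t$ and define
\begin{equation}\label{pt}
p_t(\tau)\triangleq(k(t)-k^*)w(\tau)+\bar\phi(t)^T\bw(\tau).
\end{equation}
The definition of $N$ and \eqref{reg} give
\begin{equation}\label{ptb}
\norm{p_t}_t^2\leq CN,\qquad\norm{W_ep_t}_t^2\leq C\big(J+\norm\delta_t^2+\rho^2e^{-\beta t}\big).
\end{equation}
Let $G_h(t)=h^{-1}e^{-t/h}$, with $h\in(0,1]$ to be chosen, and put
\[
\sigma=G_h*w,\qquad\chi=\bw-G_h*\bw,\qquad\mu(t)=(G_h*p_t)(t)=(k-k^*)\sigma+\bar\phi^T(\bw-\chi).
\]
The control law reads $k^*w=kr+\bar\phi^T\bw+\theta_0^T\omega_0$. Hence
\[
k^*w=-(k-k^*)\sigma+f,\qquad f\triangleq\mu+\bar\phi^T\chi+kr+\theta_0^T\omega_0 .
\]
Since $h\dot\sigma=w-\sigma$, we obtain
\begin{equation}\label{fast}
h\dot\sigma=-\frac{k(t)}{k^*}\sigma+\frac f{k^*},\qquad h\dot\chi=-\chi+h\dot{\bw}.
\end{equation}
The first equation is scalar, so it is stable for any variation of $k(t)$. Let $\kappa=\min_\Theta k/k^*>0$.

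\step{2} Let $A_*^TP_*+P_*A_*=-3I$. By \eqref{state}, \eqref{fast} and Young's inequality there is $C_1$, independent of $h$, with
\begin{align*}
D(\bw^TP_*\bw)&\leq-2\abs{\bw}^2+C_1(\sigma^2+\abs\chi^2+\mu^2+\varpi),\\
D(h\sigma^2)&\leq-\kappa\sigma^2+C_1(\abs\chi^2+\mu^2+\varpi),\\
D(h\abs\chi^2)&\leq-\abs\chi^2+C_1h^2(\abs{\bw}^2+\varpi),\\
\dot N&\leq-\tfrac\beta2N+C_1(\abs{\bw}^2+\varpi).
\end{align*}
Set $m_1=C_1/\kappa$, $m_2=C_1(1+m_1)$ and $m_3=1/C_1$, and then fix $h$ so that $m_2C_1h^2\leq1$. The function
\[
U\triangleq\bw^TP_*\bw+m_1h\sigma^2+m_2h\abs\chi^2+m_3N
\]
satisfies
\begin{equation}\label{udot}
\dot U\leq-\tfrac12\beta m_3N+C(\mu^2+\varpi).
\end{equation}
Integrating $D\abs{\bw}^2+\beta\abs{\bw}^2\leq C(\abs\omega^2+y^2)$ from $\bw(0)=0$ gives $\abs{\bw}^2\leq CN$. Since $\int_0^\infty e^{\beta\tau}G_h^2d\tau<\infty$, Cauchy--Schwarz gives $\sigma^2+\abs{G_h*\bw}^2\leq CN$. Thus $m_3N\leq U\leq CN$.

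\step{3} Given $\epsilon>0$, choose a smooth $K$ with compact support in $(0,\infty)$ such that $\int_0^\infty e^{\beta\tau}(G_h-K)^2d\tau\leq\epsilon$. Integration by parts gives $K*p_t=(P_\ell(D)K)*(W_ep_t)$. By Cauchy--Schwarz and \eqref{ptb},
\[
\mu^2\leq2\epsilon\norm{p_t}_t^2+C_K\norm{W_ep_t}_t^2\leq C\epsilon N+CC_K(J+\varpi),
\]
where only $C_K$ depends on $\epsilon$. For small $\epsilon$, \eqref{udot} becomes $\dot U\leq-\frac14\beta m_3N+C(J+\varpi)$. Since $U\leq CN$, this is \eqref{key}.
\end{IEEEproof}

We now bring in the update law. For vectors with positive first entries let
\[
\mathcal B(\vartheta,\theta)\triangleq\theta_1-\vartheta_1-\vartheta_1\ln\frac{\theta_1}{\vartheta_1}+\frac12\sum_{i\geq2}(\theta_i-\vartheta_i)^2 .
\]
The sublevel sets of $\mathcal B(\vartheta,\cdot)$ are compact subsets of $\{k>0\}$, and $\mathcal B(\vartheta,\theta)\geq c\abs{\theta-\vartheta}^2$ on any such compact set. Fix $\vartheta$, in $\Theta_0$ if projection is used, and let $V(t)=\mathcal B(\vartheta,\theta(t))$. Then $\dot V=-\gamma(\theta-\vartheta)^T\Pi g$. Convexity of $J_t$ gives
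\begin{equation}\label{convex}
J-J_t(\vartheta)\leq2N(\theta-\vartheta)^Tg,
\end{equation}
and with \eqref{proj},
\begin{equation}\label{vdot}
\dot V\leq-\frac\gamma{2N}\big(J-J_t(\vartheta)\big)-\gamma\epsilon_0\abs{(I-\Pi)g}.
\end{equation}
The last term is absent for the unprojected law.

\begin{lem}\label{l:conv}
Suppose that either (a) the law is projected and $y$ is any locally square integrable signal, or (b) the law is unprojected and the case is ideal. Then, for every $\gamma>0$ and as long as the solution exists, $\theta$ stays in a compact subset of $\{k>0\}$ that does not depend on $\gamma$, and
\begin{equation}\label{conv}
\abs{\bw(t)}^2+N(t)\leq Ce^{C/\gamma}\Big(\rho^2e^{-\alpha t}+\int_0^te^{-\alpha(t-\tau)}(r^2+\delta^2)\,d\tau\Big).
\end{equation}
In case (b) the set and the constants depend on an upper bound for $\abs{x_p(0)}/\rho$.
\end{lem}
\begin{IEEEproof}
In case (a) take $\vartheta=\theta^*$, so that $J_t(\vartheta)=k^{*2}\norm{\delta_f}_t^2\leq C\varpi$ by \eqref{reg}. In case (b) take $\vartheta=\theta^\dagger$, so that $J_t(\vartheta)=0$ and $V$ is nonincreasing. In both cases $0\leq V\leq C$ and Lemma \ref{l:key} applies. For $b>0$, \eqref{key} and \eqref{vdot} give
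\[
D\big(Ue^{bV/\gamma}\big)\leq e^{bV/\gamma}\Big[-\alpha U+\Big(C-\frac{bU}{2N}\Big)J+C\varpi+\frac{bU}{2N}J_t(\vartheta)\Big].
\]
As $c\leq U/N\leq C$, we can fix $b$, independent of $\gamma$, so that the coefficient of $J$ is negative. Then
\[
D\big(Ue^{bV/\gamma}\big)\leq-\alpha Ue^{bV/\gamma}+Ce^{C/\gamma}\varpi .
\]
Integrate, using $U(0)\leq C\rho^2$ and $\int_0^te^{\alpha\tau}\norm\delta_\tau^2d\tau\leq(\beta-\alpha)^{-1}\int_0^te^{\alpha\tau}\delta^2d\tau$.
\end{IEEEproof}

It remains to pass from the cost to the tracking error. In the ideal case define, for $t>0$,
\begin{equation}\label{eta}
\eta\triangleq P_m(D)e^o=c_p^TP_m(A_p)x_p+k_pu-r,\qquad\text{so that}\qquad e^o-e_{\rm ic}=W_m\eta .
\end{equation}
For $0<h\leq1$ and $t\geq h$ let
\[
S_h(t)^2\triangleq\frac1h\int_{t-h}^t\abs{\theta(\tau)-\theta(t)}^2\abs{\omega(\tau)}^2d\tau .
\]

\begin{lem}\label{l:err}
In the ideal case, suppose that $\eta$ and $1/k$ are bounded on $[0,\infty)$. Then for all $h\in(0,1]$,
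\begin{equation}\label{err}
\norm{e^o-e_{\rm ic}}_2^2+\norm{e^o-e_{\rm ic}}_\infty^2\leq C\Big(h+h^{-2n^*-1}\int_0^\infty J\,dt+\int_h^\infty S_h^2\,dt\Big),
\end{equation}
where $C$ depends only on those two bounds and on $P_m$ and $P_\ell$.
\end{lem}
\begin{IEEEproof} See Appendix \ref{app1}. \end{IEEEproof}

\begin{thm}\label{t:stab}
Let Assumptions \ref{a1}--\ref{a3} hold and consider the ideal case, with the CRM \eqref{crm}, the controller \eqref{u} and either version of the law \eqref{law}. For every $\gamma>0$, every $x_p(0)$ and every bounded $r$, the solution exists on $[0,\infty)$, all signals are bounded, and $e_y$ and $e^o$ tend to zero.
\end{thm}
\begin{IEEEproof}
\step{1} The closed loop is locally Lipschitz in its state, and $N\geq\rho^2e^{-\beta t/2}$. Here $\delta=\delta_0$, so Lemma \ref{l:conv} bounds $\theta$, $1/k$, $\bw$ and $N$. Then $u$ and $y$ are bounded by \eqref{u} and \eqref{state}, and $x_p$ by \eqref{obs}. The remaining states belong to stable filters with bounded inputs. The solution is therefore global and bounded.

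\step{2} For the unprojected law $J_t(\theta^\dagger)=0$. For the projected law $J_t(\theta^*)/N\leq C\abs{x_p(0)}^2\rho^{-2}e^{-\beta t/2}$. In both cases \eqref{vdot} gives $J/N\in\mathcal L_1$, and so $J\in\mathcal L_1$. By \eqref{parseval} and \eqref{eyeo}, $\norm\zeta_t^2\leq CN$. Hence $\abs g^2\leq\norm\zeta_t^2J/N^2\leq CJ/N$, and $\dot\theta\in\mathcal L_2$.

\step{3} Since $S_1(t)^2\leq\norm\omega_\infty^2\int_{t-1}^t\abs{\dot\theta}^2d\tau$, Lemma \ref{l:err} with $h=1$ gives $W_m\eta\in\mathcal L_2$. This signal has a bounded derivative, so it tends to zero. Then $e^o\to0$ by \eqref{eta}, and $e_y\to0$ by \eqref{eyeo}.
\end{IEEEproof}

\subsection{Performance}

\begin{thm}\label{t:perf}
In the setting of Theorem \ref{t:stab}, let the law be unprojected, or projected with $\theta^\dagger\in\Theta_0$. Put $M=\norm r_\infty+\rho$. Then for all $\gamma\geq1$,
\begin{align}
\norm u_\infty+\norm{x_p}_\infty&\leq CM,\label{nopeak}\\
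\norm{e^o-e_{\rm ic}}_2+\norm{e^o-e_{\rm ic}}_\infty&\leq CM\gamma^{-1/(4n^*+4)}.\label{perf}
\end{align}
The constant $C$ depends on $x_p(0)$ and $\rho$ only through an upper bound for $\abs{x_p(0)}/\rho$.
\end{thm}
\begin{IEEEproof}
Multiplying $r$, $\rho$ and $x_p(0)$ by the same positive number leaves $\theta$ unchanged and multiplies $u$, $x_p$ and the errors by that number. We may therefore take $M=1$. For $\gamma\geq1$ the bound \eqref{conv} is free of $\gamma$. As in Step 1 above, $\theta$, $1/k$, $N$, $\omega$, $u$, $y$, $x_p$ and $\eta$ are bounded by $C$, which proves \eqref{nopeak}. With $\vartheta=\theta^\dagger$, \eqref{vdot} gives
\begin{equation}\label{intJ}
\gamma\int_0^\infty\frac JN\,dt\leq2V(0)\leq C,
\end{equation}
so $\int_0^\infty J\,dt\leq C/\gamma$. Appendix \ref{app2} shows that
\begin{equation}\label{incr}
\int_h^\infty S_h^2\,dt\leq Ch,\qquad0<h\leq1 .
\end{equation}
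The right side of \eqref{err} is thus at most $C(h+h^{-2n^*-1}/\gamma)$. Take $h=\gamma^{-1/(2n^*+2)}$.
\end{IEEEproof}

\begin{rem}\label{r:ic}
If $x_p(0)=0$, then $\theta^\dagger=\theta^*$ and $e_{\rm ic}=0$. In that case \eqref{perf} bounds $e^o$ itself for both laws, and also $e_y$ through \eqref{eyeo}. If the $\theta_0$ sides of the box contain zero in their interiors, then $\theta^\dagger\in\Theta_0$ whenever $\abs{x_p(0)}\leq c\rho$. Any given ball of initial states is therefore covered by a large enough $\rho$.
\end{rem}

\section{CRM with Noise, Delay and Unmodeled Dynamics}

\subsection{Stability}

\begin{thm}\label{t:rob}
Let Assumptions \ref{a1}--\ref{a4} hold and use the projected law. There are positive constants $\alpha$, $\tau^*$, $\Delta^*$ and $C$ such that the following hold for all $\gamma\geq1$ and all $\rho>0$.

(i) For the plant \eqref{plant} with $0\leq\tau_d\leq\tau^*$ and any $x_p(0)$, $r$, $d$ and $v$, the solution exists on $[0,\infty)$ and satisfies
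\begin{align}
\abs{x_p(t)}^2+\abs{\bw(t)}^2&\leq Ce^{-\alpha t/2}\big(\rho^2+\abs{x_p(0)}^2\big)+C\int_0^te^{-\alpha(t-\tau)/2}(r^2+d^2+v^2)\,d\tau,\label{iss}\\
\abs{u(t)}&\leq C\big(\abs{r(t)}+\abs{\bw(t)}+\rho e^{-\beta t}\big).\label{issu}
\end{align}

(ii) Let the controller be connected to any system, and consider a solution with $y$ locally square integrable. Suppose that the signal in \eqref{delta} splits as $\delta=\delta_u+\delta_e$, where for some $a\in[0,\alpha/2]$ and all $t$
\begin{equation}\label{iqc}
\int_0^te^{a\tau}\delta_u^2\,d\tau\leq\Delta^{*2}\int_0^te^{a\tau}(u^2+y^2)\,d\tau .
\end{equation}
Then, on the interval of existence,
\begin{equation}\label{sg}
e^{at}\abs{\bw(t)}^2+\int_0^te^{a\tau}(u^2+y^2)\,d\tau\leq C\Big(\rho^2+\int_0^te^{a\tau}(r^2+\delta_e^2)\,d\tau\Big).
\end{equation}
\end{thm}
\begin{IEEEproof}
\step{1} The bound \eqref{issu} holds because $\theta$ stays in a fixed box. Take $\alpha$ from Lemma \ref{l:conv}(a). Multiply \eqref{conv} by $e^{at}$, and use the result both pointwise and integrated in time. Since $\alpha-a\geq\alpha/2$ and $\gamma\geq1$, \eqref{state} and \eqref{issu} show that the left side of \eqref{sg} is at most
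\[
C_2\Big(\rho^2+\int_0^te^{a\tau}(r^2+\delta^2)\,d\tau\Big),
\]
with $C_2$ independent of $a$ and $\gamma$. Set $\Delta^{*2}=1/(4C_2)$. Using $\delta^2\leq2\delta_u^2+2\delta_e^2$ and \eqref{iqc}, the term in $\delta_u$ is absorbed on the left. This proves (ii).

\step{2} In (i) the equations for $x_p$ and $\bw$ are linear with bounded coefficients, so there is no finite escape. Take $a=\alpha/2$, let $\delta_u=H(e^{-s\tau_d}-1)u$, and let $\delta_e$ be the rest of \eqref{dplant}. On $\operatorname{Re}s>-a/2$ the function $sH(s)$ is bounded and $\abs{e^{-s\tau_d}-1}\leq\abs s\tau_de^{a\tau_d/2}$. By \eqref{parseval}, \eqref{iqc} holds for all $\tau_d$ up to some $\tau^*>0$. Also
\[
\int_0^te^{a\tau}\delta_e^2\,d\tau\leq C\abs{x_p(0)}^2+C\int_0^te^{a\tau}(d^2+v^2)\,d\tau,
\]
and \eqref{obs} gives
\[
e^{at}\abs{x_p(t)}^2\leq C\abs{x_p(0)}^2+C\int_0^te^{a\tau}(u^2+y^2+d^2+v^2)\,d\tau .
\]
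These two inequalities and \eqref{sg} give \eqref{iss}.
\end{IEEEproof}

\begin{exmp}
Suppose the true plant is $(P/\lambda+\Delta_2)y=(H+\Delta_1)u$, with $[\Delta_1\ \Delta_2]$ stable and of $\mathcal H_\infty$ norm at most $\Delta^*$. Then $\delta=\Delta_1u-\Delta_2y$, and (ii) with $a=0$ gives an $\mathcal L_2$ gain bound that is independent of $\gamma$. An actuator lag $1/(1+\tau_as)$, which raises the relative degree, corresponds to $\Delta_1=-\tau_asH/(1+\tau_as)$ and $\Delta_2=0$. For small $\tau_a$, \eqref{iqc} holds with $a=\alpha/2$. Bounded commands then give bounded signals, for a range of $\tau_a$ that is the same for all $\gamma\geq1$.
\end{exmp}

\begin{rem}
Theorems \ref{t:stab}, \ref{t:perf} and \ref{t:rob} apply to one and the same projected controller. The filters and the box determine the guaranteed margins. One may then choose $\rho$ to cover the initial states and $\gamma$ to meet any tolerance in \eqref{perf}, and neither choice changes those margins.
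\end{rem}

\subsection{Performance}

Let $u^*\triangleq W^{-1}(s)W_m(s)r$. This is the input that produces $y_m^o$ exactly in the ideal case from rest.

\begin{thm}\label{t:robperf}
In the setting of Theorem \ref{t:rob}(i), let $r$ be Lipschitz with $r(0)=0$, $\abs r\leq1$ and $\abs{\dot r}\leq1$. Suppose that
\[
\nu\triangleq\rho+\tau_d+\abs{x_p(0)}+\sup_t\big(\norm d_t+\norm v_t\big)\leq1 .
\]
Then for all $\gamma\geq1$,
\begin{equation}\label{robperf}
\norm{u-u^*}_\infty+\norm{c_p^Tx_p-y_m^o}_\infty\leq C\big(\nu+\gamma^{-1/4}\big)^{2/(2n^*+3)}.
\end{equation}
\end{thm}
\begin{IEEEproof}
Write $\bar\nu=\nu+\gamma^{-1/4}\leq2$.

\step{1} Splitting the integral in \eqref{iss} into unit intervals shows that $\omega$, $u$ and $w$ are bounded by $C$. Then $Hu$ has Lipschitz constant at most $C$. Since $H$ and $P/\lambda-1$ are strictly proper, \eqref{dplant} gives
\begin{equation}\label{dsmall}
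\abs{\delta-v}\leq C\nu,\qquad\norm\delta_t\leq C\nu .
\end{equation}
By \eqref{state}, $N\leq C$.

\step{2} We bound $J$ pointwise. Differentiation gives
\[
\dot J=-\beta J+(\theta^T\zeta-z)^2-2\gamma Ng^T\Gamma\Pi g .
\]
By \eqref{reg}, $(\theta^T\zeta-z)^2\leq C+C_3\delta_f^2$ for some $C_3\geq k^{*2}$. Since $\pi_i\geq\pi_i^2$, the function $X=J-C_3\norm{\delta_f}_t^2$ satisfies $\dot X\leq-\beta X+C-c\gamma N\abs{\Pi g}^2$. By \eqref{convex} and \eqref{proj},
\[
X\leq J-J_t(\theta^*)\leq2N(\theta-\theta^*)^T\Pi g\leq CN\abs{\Pi g}.
\]
As $N\leq C$, it follows that $\dot X\leq C-c\gamma X^2$ whenever $X>0$. Since $X(0)=0$, we get $X\leq C\gamma^{-1/2}$. Thus $J\leq C\bar\nu^2$, and \eqref{ptb} gives $\norm{W_ep_t}_t\leq C\bar\nu$.

\step{3} Let $\tilde w=w-r$ and
\[
\bar p_t\triangleq p_t-(k(t)-k^*)\tilde w=(k(t)-k^*)r+\bar\phi(t)^T\bw .
\]
The control law gives $k^*\tilde w(t)=\bar p_t(t)+\theta_0^T\omega_0$. Choose a smooth $K$ with compact support in $(0,\infty)$, unit integral and $\norm{K-G_1}_1\leq\epsilon$. For $h\in(0,1]$ put $K_h(t)=h^{-1}K(t/h)$ and $\tilde\sigma=G_h*\tilde w$. Then
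\begin{equation}\label{contr}
k^*\tilde w=-(k-k^*)\tilde\sigma+\tilde f,\qquad hD\tilde\sigma=-\frac k{k^*}\tilde\sigma+\frac{\tilde f}{k^*},
\end{equation}
where, with all convolutions evaluated at $t$,
\[
\tilde f=\big(\bar p_t(t)-K_h*\bar p_t\big)+K_h*p_t-(k-k^*)(K_h-G_h)*\tilde w+\theta_0^T\omega_0 .
\]
The first term is at most $C_K(h+\nu)$ in modulus. Indeed, $r$ extended by zero is Lipschitz, and the increments of $\bw$ are bounded by integrating \eqref{state} and using \eqref{dsmall}. The second term equals $(P_\ell(D)K_h)*(W_ep_t)$ and is at most $C_Kh^{-n^*-1/2}\bar\nu$. The third is at most $C_4\epsilon\norm{\tilde w}_\infty$, and the fourth at most $C\nu$.

Since $k/k^*\geq\kappa$, \eqref{contr} gives $\norm{\tilde w}_\infty\leq C_5\norm{\tilde f}_\infty$. The constants $C_4$ and $C_5$ do not depend on $K$ or $h$. Fix $\epsilon=1/(2C_4C_5)$, and with it $K$. As $\norm{\tilde w}_\infty$ is finite,
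\[
\norm{\tilde w}_\infty\leq C\big(h+h^{-n^*-1/2}\bar\nu\big).
\]
Taking $h=(\bar\nu/2)^{2/(2n^*+3)}$ gives $\norm{\tilde w}_\infty+\nu\leq Ch$.

\step{4} Let $\bw^*$ be the state of \eqref{filt} for the pair $(u^*,y_m^o)$. For this pair $\delta=0$, and $w=r$ by \eqref{first}. Subtracting the two copies of \eqref{state} gives $\norm{\bw-\bw^*}_\infty\leq C(\norm{\tilde w}_\infty+\nu)$. The result follows from \eqref{dsmall} and
\[
u-u^*=\bar\theta^{*T}(\bw-\bw^*)+k^*\tilde w,\qquad c_p^Tx_p-y_m^o=c_*^T(\bw-\bw^*)+\delta-v .
\]
\end{IEEEproof}

\section{Limits of Performance}

In this section a controller is any causal map $u=\mathcal K(r,y)$ for which the loops considered have unique bounded solutions on every bounded time interval. We take $\tau_d=0$ and $d=0$.

\begin{thm}\label{t:low}
Let $W$ satisfy Assumptions \ref{a1}--\ref{a3}. There is $c>0$ such that the following hold for all $\nu,\epsilon\in(0,c)$.

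(i) Let $r(t)=\min(t,1)$. For every controller, one of the plants $W$ and $2W$, started at rest, admits a noise with $\norm v_2\leq\nu$ for which $u$ differs from the ideal input of that plant by at least $c\nu^{2/(2n^*+3)}$ in $\mathcal L_\infty$.

(ii) Let $\mathcal K$ be linear, possibly time varying. Suppose that $\norm{e^o}_\infty\leq\epsilon$ for both $W$ and $2W$, from rest and without noise, whenever $\norm r_\infty\leq1$. Then with the plant $W$ the $\mathcal L_\infty$ gain from $v$ to $u$ is at least $c/\epsilon$.

(iii) Let $r=0$. Suppose a controller achieves $\norm u_\infty\leq C_0(1+\norm v_\infty)$ for all $v$ on the plant $1/(s+1)$ at rest. Then on the noise free plant $\dot y=ay+u$, with $y(0)=1$ and $a>6C_0+1$, its output $y$ is unbounded.
\end{thm}
\begin{IEEEproof}
For $h\leq1$ the impulse response of $W$ is $O(t^{n^*-1})$ on $[0,h]$, so
\begin{equation}\label{short}
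\sup_{[0,h]}\abs{Wf}\leq Ch^{n^*}\operatorname*{ess\,sup}_{[0,h]}\abs f .
\end{equation}

(i) The ideal inputs are $u^*=k^*t+O(t^2)$ for $W$ and $u^*/2$ for $2W$. Let $u$ be the input produced with $W$ and no noise, and let $h$ be small. If $\norm{u-u^*}_\infty\geq k^*h/8$, select this plant. Otherwise $\abs u\leq Ch$ on $[0,h]$. Select $2W$, with $v=-Wu$ on $[0,h]$ and $v=0$ afterwards. By \eqref{short}, $\norm v_2\leq C_6h^{n^*+3/2}$. The measurements on $[0,h]$ are unchanged, and so is $u$. Near $t=h$ we then have $\abs{u-u^*/2}\geq k^*h/4$. Choose $h$ with $C_6h^{n^*+3/2}=\nu$.

(ii) Fix a smooth $f\neq0$ with compact support in $(0,1)$ and let $y_m^o(t)=h^{n^*}f(t/h)$. Scale $f$ so that $r=P_m(D)y_m^o$ has $\norm r_\infty\leq1$ for all $h\leq1$, and choose $h$ so that $\norm{y_m^o}_\infty=5\epsilon$. Let $(u_1,y_1)$ and $(u_2,y_2)$ be the responses with $W$ and $2W$. By linearity $u_1-u_2=\mathcal K(0,y_1-y_2)$, while $W(u_1-u_2)=y_1-y_2/2$. Hence $u_1-u_2$ is the input of the loop with plant $W$, zero command and noise $v=-y_2/2$. We have $\norm v_\infty\leq3\epsilon$ and $\sup_{[0,h]}\abs{y_1-y_2/2}\geq\epsilon$. Since $h^{n^*}$ is a fixed multiple of $\epsilon$, \eqref{short} gives $\norm{u_1-u_2}_\infty\geq c$.

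(iii) The data $(u,y)$ of the unstable loop are also data of $1/(s+1)$ at rest, with the noise defined by $\dot v=-v+(a+1)y$ and $v(0)=1$. By causality $\abs u\leq C_0Y$ almost everywhere, where $Y(t)=2+(a+1)\int_0^t\abs y\,d\tau$. While $Y\leq4y$,
\[
\dot y\geq(a-4C_0)y,\qquad D(4y-Y)\geq(3a-1-16C_0)y\geq0 .
\]
Since $4y-Y=2$ at $t=0$, these inequalities hold for all time and $y$ grows exponentially.
\end{IEEEproof}

\begin{rem}
Since $\norm v_t\leq\norm v_2$, part (i) shows that the exponent of $\nu$ in the bound on $u-u^*$ in \eqref{robperf} cannot be increased. No such claim is made for the output error or for the rates in $\gamma$. Part (ii) contrasts with Theorems \ref{t:perf} and \ref{t:rob}, which give an arbitrarily small error together with $\norm u_\infty\leq C(\rho+\norm r_\infty+\norm v_\infty)$ from rest, for a fixed $C$ and any $\rho>0$. Part (iii) shows that, already for $n=1$, no controller gives such gain bounds and stability on all plants allowed by Assumptions \ref{a1}--\ref{a3}.
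\end{rem}

\section{Conclusion}

With a memory based update law, the CRM output--feedback system of \cite{gal} needs no SPR condition and has a priori bounds on the control and on the ORM error for every relative degree. Given parameter bounds, the ideal transient from rest can be made arbitrarily small while the guaranteed noise gain and margins stay fixed. These results concern the law \eqref{law} with the stated controller initialization, and not the augmented error law of \cite{gal}. The controller has $O(n^2)$ states and its update is stiff for large $\gamma$. The constants have not been optimized, and sampled implementation is not analyzed here.

\appendices

\section{Norm of $e^o(t)-e_{\rm ic}(t)$}\label{app1}

We prove Lemma \ref{l:err}. On $t>0$ we have $P_\ell(D)z=u$ and, by \eqref{eyeo} and \eqref{eta}, $P_\ell(D)\zeta=\omega+[\eta,0,\dots,0]^T$. Therefore, for every $t$ and almost every $\tau>0$,
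\begin{equation}\label{twotime}
k(t)\eta(\tau)=P_\ell(d/d\tau)\big[\theta(t)^T\zeta(\tau)-z(\tau)\big]+\big(\theta(\tau)-\theta(t)\big)^T\omega(\tau).
\end{equation}

Fix a smooth $K\geq0$ with unit integral and compact support in $(0,1)$, and let $K_h(t)=h^{-1}K(t/h)$. For a function $f$ with $n^*$ locally square integrable derivatives on $[0,\infty)$, define
\[
I_f(t)=\int_0^tK_h(t-\tau)f(\tau)\eta(\tau)\,d\tau,\qquad\Phi_f(t)^2=\frac1h\sum_{j=0}^{n^*}\int_{\max(0,t-h)}^t\abs{f^{(j)}}^2d\tau .
\]
For $t<h$, Cauchy--Schwarz and the bound on $\eta$ give $\abs{I_f}\leq C\Phi_f$.

For $t\geq h$, insert \eqref{twotime} and integrate its first term by parts. There are no boundary terms. By the Leibniz rule, the $\mathcal L_2$ norm in $\tau$ of $P_\ell(-d/d\tau)[K_h(t-\tau)f(\tau)]$ is at most $Ch^{-n^*-1/2}\Phi_f(t)$. The $\mathcal L_2$ norm of $\theta(t)^T\zeta-z$ on $[t-h,t]$ is at most $(e^\beta J(t))^{1/2}$. The second term of \eqref{twotime} contributes at most $C\Phi_fS_h$. Thus
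\begin{equation}\label{local}
\abs{I_f(t)}\leq C\Phi_f(t)E(t),\qquad E(t)\triangleq\begin{cases}1,&t<h,\\h^{-n^*-1/2}J(t)^{1/2}+S_h(t),&t\geq h.\end{cases}
\end{equation}
The square of $\norm E_2$ is at most twice the bracket in \eqref{err}. Let $w_m$ be the impulse response of $W_m$.

For the $\mathcal L_2$ norm, take a continuous $\varphi$ with bounded support and set $f(\tau)=\int_0^\infty w_m(t)\varphi(t+\tau)\,dt$, which also has bounded support. Each $s^jW_m(s)$ with $j\leq n^*$ is bounded on the imaginary axis, so
\[
\norm{\Phi_f}_2^2\leq\sum_{j=0}^{n^*}\norm{f^{(j)}}_2^2\leq C\norm\varphi_2^2 .
\]
By Fubini's theorem and \eqref{local},
\[
\int_0^\infty\varphi\,(W_m\eta)\,dt=\int_0^\infty f\eta\,d\tau=\int_0^\infty I_f\,dt\leq C\norm\varphi_2\norm E_2 .
\]
Hence $\norm{W_m\eta}_2\leq C\norm E_2$.

For the $\mathcal L_\infty$ norm, take $f=1$ in \eqref{local}, which gives $\norm{K_h*\eta}_2\leq C\norm E_2$. Since $w_m$, extended by zero, has bounded variation, $\norm{w_m-w_m*K_h}_1\leq Ch$. Therefore
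\[
\norm{W_m\eta}_\infty\leq\norm{w_m}_2\norm{K_h*\eta}_2+Ch\norm\eta_\infty\leq C(\norm E_2+h).
\]
As $h\leq1$, the two estimates prove \eqref{err}.

\section{Norm of $S_h(t)$}\label{app2}

We prove \eqref{incr} in the setting of Theorem \ref{t:perf}, with $M=1$. Let $\phi=\theta-\theta^\dagger$ and $V=\mathcal B(\theta^\dagger,\theta)$. Since $z=\theta^{\dagger T}\zeta$, we have $J=\phi^TR\phi$ and $g=R\phi/N$, and $V$ is nonincreasing.

The vector $\Psi=[\ln k,\ \bar\theta^T,\ \theta_0^T]^T$ satisfies $\dot\Psi=-\gamma\Pi g$. Direct substitution verifies that
\[
\mathcal B(\theta(t),\theta(\tau))=V(\tau)-V(t)+\phi(t)^T\big(\Psi(t)-\Psi(\tau)\big).
\]
Let $t-h\leq\tau\leq\tau'\leq t$. The memory gives $R(\tau')\leq e^\beta R(t)$, and so
\[
2\abs{\phi(t)^TR(\tau')\phi(\tau')}\leq J(\tau')+e^\beta J(t).
\]
It follows that
\[
\abs{\phi(t)^T(\Pi g)(\tau')}\leq\frac{J(\tau')+e^\beta J(t)}{2N(\tau')}+C\abs{((I-\Pi)g)(\tau')}.
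\]
Multiply by $\gamma$ and integrate over $\tau'\in[\tau,t]$. By \eqref{vdot}, the terms that do not contain $J(t)$ contribute at most $C(V(\tau)-V(t))$. Since $\mathcal B$ dominates the squared distance on the compact set that contains $\theta$,
\[
\abs{\theta(t)-\theta(\tau)}^2\leq C\big(V(t-h)-V(t)\big)+C\gamma J(t)\int_\tau^t\frac{d\tau'}{N(\tau')}.
\]
Multiply by $\abs{\omega(\tau)}^2/h$, integrate over $\tau\in[t-h,t]$, and exchange the order of integration. With $m(\tau')=\int_{t-h}^{\tau'}\abs\omega^2d\tau$, the result is
\[
S_h(t)^2\leq C\big(V(t-h)-V(t)\big)+C\gamma\frac{J(t)}{N(t)}\cdot\frac1h\int_{t-h}^t\frac{N(t)m(\tau')}{N(\tau')}\,d\tau' .
\]
Because $\omega$ and $y$ are bounded by $C$, we have $m(\tau')\leq Ch$ and $N(t)\leq N(\tau')+Ch$. Also $m(\tau')\leq e^\beta N(\tau')$. The last integrand is therefore at most $m(\tau')+Ch\,m(\tau')/N(\tau')\leq Ch$, and
\[
S_h(t)^2\leq C\big(V(t-h)-V(t)\big)+Ch\,\gamma\frac{J(t)}{N(t)}.
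\]
Finally, $\int_h^\infty(V(t-h)-V(t))\,dt\leq hV(0)$. Together with \eqref{intJ} this gives \eqref{incr}.

\end{document}
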